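# Centerpoint Theorems for Autoregression Depth

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how small the maximal autoregression depth can be when the autoregressive model is misspecified. We first exhibit one ergodic process whose maximal depth equals the general lower bound $1/(p+1)$ at every order $p$. For linear processes with i.i.d. innovations whose density has a unique median at zero, we then establish a dichotomy. If the innovations are in Feller's class, then the maximal depth is bounded away from zero, uniformly in the order and in the filter. Otherwise, its infimum over all filters is $1/(p+1)$ at every order. For symmetric $\alpha$-stable innovations with $1\le\alpha\le2$, we determine the best uniform bound and show that the minimum dispersion predictor guarantees it. In the Cauchy case, this bound is $1/4$.

*AMS 2000 subject classifications:* Primary 62M10; secondary 60E07, 62G35

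*Keywords and phrases:* Centerpoint theorem, Feller class, Linear processes, Regression depth, Stable distributions

## 1. Introduction

A centerpoint theorem guarantees that some parameter value is deep, even when no model holds. For halfspace depth in $\mathbb R^d$, the guaranteed depth is $1/(d+1)$, and it improves to the dimension-free value $1/e$ for uniform distributions on convex bodies ([7]). For the regression depth of [14] with $p$ parameters, the guaranteed depth is $1/(p+1)$. This was proved in [1] and [9], and it cannot be improved in general ([13]).

Regression depth was carried over to time series by Paindaveine and Van Bever [11]. For a stationary process $\{Z_t:t\in\mathbb Z\}$ with distribution $P$, they defined the *autoregression depth* of $\phi\in\mathbb R^p$ as

$$ARD_p(\phi,P):=\inf_{u\in\mathcal S^{p-1}}P[(Z_t-\phi'\mathcal Z_{t-1})\,u'\mathcal Z_{t-1}\ge0],\qquad \mathcal Z_{t-1}:=(Z_{t-1},\dots,Z_{t-p})'.$$

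The process need not be autoregressive, and the *maximal depth*

$$D_p(P):=\sup_{\phi\in\mathbb R^p}ARD_p(\phi,P)$$

measures the quality of the best AR($p$) fit. By Theorem 3.1 of [11], the sample maximal depth converges almost surely to $D_p(P)$ under ergodicity. By Theorem 2.1 of [11], $D_p(P)=1/2$ for causal autoregressions of order at most $p$ whose innovation density belongs to the class $\mathcal F$ of densities with a unique median at zero.

Outside this model, the only general guarantee that we know of is $1/(p+1)$, which vanishes as lags are added. Yet the response and the regressors are shifts of a single process, and adding lags is the usual remedy for a poor autoregressive fit. How badly, then, can the deepest autoregression fit a stationary process, and in particular a moving average?

We show that stationarity and ergodicity alone bring no improvement. For linear processes with innovation density in $\mathcal F$, a bound free of the order and of the filter exists exactly when the innovations satisfy Feller's stochastic compactness condition ([6]). When this condition fails, moving averages are as bad as arbitrary data. For symmetric stable innovations with index in $[1,2]$, we find the best bound explicitly. For the two innovation laws simulated in Section 3 of [11], Gaussian and Cauchy, it is $1/2$ and $1/4$, respectively.

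To our knowledge, these results are new, but several ingredients have antecedents. Our extremal process is a stationary version of the classical moment curve construction. The link between Feller's class and continuity of limit laws is known from [12] and, for self-normalized sums, from [8]. Domination of a sum by its largest term goes back to [4]. In the stable case, we use the minimum dispersion predictor of [3], a Fourier formula of the type studied in [10], and a strict planar version of a convexity theorem from [2].

Section 2 treats ergodic processes, Section 3 proves the dichotomy, and Section 4 derives the sharp stable constants. Section 5 lists what remains open.

## 2. Maximal autoregression depth

The general lower bound can be attained at all orders simultaneously.

**Theorem 2.1.** *Let $U$ be uniform on $[0,2\pi)$, let $\theta/\pi$ be irrational, and let $P$ be the distribution of the stationary ergodic process $Z_t=1/\sin(U+t\theta)$. Then $D_p(P)=1/(p+1)$ for every $p\ge1$.*

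For a random vector $W=(W_0,\dots,W_p)'$ and a $p$-dimensional subspace $V$ of $\mathbb R^{p+1}$, write

$$q_W(a,b):=P[(a'W)(b'W)\ge0],\qquad D(W,V):=\sup_{a\notin V}\ \inf_{b\in V\setminus\{0\}}q_W(a,b).$$

These quantities do not change if $W$ is multiplied by a nonzero random scalar. With $V_*:=\{b:b_0=0\}$, we have $D_p(P)=D(W,V_*)$ for the *window* $W=(Z_0,Z_{-1},\dots,Z_{-p})'$. We call $W$ *regular* if $P[a'W=0]=0$ for all $a\ne0$. The following lemma will be used throughout.

**Lemma 2.1.** *Let $W$ be regular. (i) If $W_n\to W$ in distribution and $V_n\to V$, then $D(W_n,V_n)\to D(W,V)$. (ii) $D(W,V_*)\ge1/(p+1)$.*

*Proof.* (i) If unit vectors $a_n,b_n$ converge to $a,b$, then $(a_n'W_n)(b_n'W_n)$ converges in distribution to $(a'W)(b'W)$, which has no atom at zero. Hence $q_W$ is continuous and $q_{W_n}\to q_W$ uniformly on $\mathcal S^p\times\mathcal S^p$. The infima over $b$ therefore converge uniformly to a continuous function of $a$. The supremum of that function is unaffected by removing a hyperplane, which gives the claim.

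(ii) Dividing by $W_1$ shows that $D(W,V_*)$ is the maximal depth in the regression of $W_0/W_1$ on $(1,W_2/W_1,\dots,W_p/W_1)$. By Theorem 1 of [1], any $n$ points in $\mathbb R^p$ admit a hyperplane with regression depth at least $n/(p+1)$. Apply this to samples from $W$ and use (i). □

*Proof of Theorem 2.1.* The functions $x\mapsto1/\sin(x-j\theta)$ have distinct poles, so the window is regular and Lemma 2.1(ii) gives the lower bound.

Let $\mathcal T_m$ be the $(m+1)$-dimensional space of homogeneous polynomials of degree $m$ in $(\cos x,\sin x)$, and put $\Pi(x):=\prod_{j=1}^p\sin(x-j\theta)$. Then $u'\mathcal Z_{-1}=Q_u(U)/\Pi(U)$, where $u\mapsto Q_u$ is a linear injection from $\mathbb R^p$ into $\mathcal T_{p-1}$, hence a bijection. For fixed $\phi$, there is likewise a nonzero $H\in\mathcal T_{p+1}$ such that

$$Z_0-\phi'\mathcal Z_{-1}=\frac{H(U)}{\sin^2(U)\,\Pi(U)}.$$

Either $H$ has a positive definite factor $H_2\in\mathcal T_2$, or it has $p+1$ real zeros modulo $\pi$, counted with multiplicity. In the latter case, it has a factor $H_2(x)=\sin(x-x_1)\sin(x-x_2)$ with $0\le x_2-x_1\le\pi/(p+1)$. In both cases, $P[H_2(U)\le0]\le1/(p+1)$.

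Choose $u$ with $Q_u=-H/H_2$. Then $(Z_0-\phi'\mathcal Z_{-1})u'\mathcal Z_{-1}$ almost surely has the sign of $-H_2(U)$, so that $ARD_p(\phi,P)\le1/(p+1)$. □

## 3. Linear processes

Let $\varepsilon$ and $\varepsilon_t$, $t\in\mathbb Z$, be i.i.d. with density $f\in\mathcal F$. Denote by $\mathcal L(f)$ the collection of distributions of the processes

$$Z_t=\sum_{j\in\mathbb Z}c_j\varepsilon_{t-j},$$

where the filter $(c_j)$ is nonzero and both halves of the series converge almost surely. Causality and invertibility are not required.

Convergence forces $c_j\to0$ as $|j|\to\infty$, and a nonzero sequence with this property satisfies no nontrivial linear recurrence on $\mathbb Z$. Every nontrivial linear combination of the $Z_t$'s thus has a density, so windows are regular. We study the worst case

$$\Delta_p(f):=\inf_{P\in\mathcal L(f)}D_p(P)\ \ge\ \frac1{p+1}.$$

Recall that $f$ is in *Feller's class* if

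$$\limsup_{x\to\infty}\frac{x^2P[|\varepsilon|>x]}{\mathrm E[\varepsilon^2\,\mathbb I[|\varepsilon|\le x]]}<\infty.\tag{3.1}$$

**Theorem 3.1.** *Let $f\in\mathcal F$.*

*(i) If (3.1) holds, then $\inf_{p\ge1}\Delta_p(f)>0$.*

*(ii) If (3.1) fails, then $\Delta_p(f)=1/(p+1)$ for every $p\ge1$, even if the infimum is restricted to moving averages of finite order.*

Condition (3.1) holds under finite variance and, more generally, in the domain of attraction of any stable law. It fails for slowly varying tails. It can also fail when all moments of order less than two are finite. For an example, let $\varepsilon$ be symmetric, let $|\varepsilon|$ be uniform on $[e^{k^2},2e^{k^2}]$ with probability $k!\,e^{-2k^2}$ for each $k\ge1$, spread the remaining mass uniformly over $[0,1]$, and take $x=e^{k^2}$ in (3.1).

The proof of (i) rests on two lemmas, in which (3.1) is assumed. Below, $C$ denotes a positive constant that may change from line to line.

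With $\varepsilon'$ an independent copy of $\varepsilon$, put

$$\psi(x):=\mathrm E[\min(x^2(\varepsilon-\varepsilon')^2,1)],\qquad\psi_0(x):=\mathrm E[\min(x^2\varepsilon^2,1)].$$

The function $\psi$ is even, continuous and strictly increasing on $[0,\infty)$. It satisfies $\psi(x+y)\le2\psi(x)+2\psi(y)$, and $\psi(\lambda x)\le\lambda^2\psi(x)$ for $\lambda\ge1$. Since $\varepsilon$ has median zero, $\psi_0/2\le\psi\le4\psi_0$.

Now $x\psi_0'(x)=2x^2\mathrm E[\varepsilon^2\mathbb I[|\varepsilon|\le1/x]]$ for $x>0$. By (3.1), there is thus $\gamma>0$ such that $x\psi_0'(x)\ge\gamma\psi_0(x)$ for small $x>0$. Integrating gives

$$\psi(\lambda x)\le C\lambda^\gamma\psi(x)\qquad(0<\lambda\le1,\ |x|\le1).\tag{3.2}$$

A *form* is an almost surely convergent series $A=\sum_ja_j\varepsilon_j$. The three-series theorem, applied to its symmetrization, gives $\sum_j\psi(a_j)<\infty$. For $A\ne0$, we define two positive scales $\sigma(A)$ and $s(A)$ by

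$$\sum_j\psi\Big(\frac{a_j}{\sigma(A)}\Big)=\psi(1),\qquad\mathrm E\Big[\frac{|A|}{s(A)+|A|}\Big]=\frac12.$$

Both are absolutely homogeneous, and $\sigma(A)\ge\|a\|_\infty$. We write $Q(A,h):=\sup_xP[x\le A\le x+h]$.

**Lemma 3.1.** *(i) The forms with $\sigma(A)=1$, centered at medians, are tight, and $Q(A,h)\to0$ uniformly over them as $h\to0$.*

*(ii) If forms $A_n$, shifted by constants, converge in distribution, then $\sigma(A_n)$ is bounded and the limit is atomless or degenerate. It is atomless if $\liminf_n\sigma(A_n)>0$.*

*(iii) The forms with $s(A)=1$ are tight, $\sigma$ is bounded on them, and none of their limits in distribution has an atom at zero.*

*Proof.* (i) Let $A'$ be an independent copy of $A$. Truncation, Chebyshev's inequality and (3.2) give

$$P[|A-A'|>x]\le\sum_j\psi(a_j/x)\le Cx^{-\gamma}\qquad(x\ge1).$$

Tightness follows from the symmetrization inequality.

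Let $h<1$. If some $|a_j|$ exceeds $\sqrt h$, then $Q(A,h)\le Q(\varepsilon,\sqrt h)$. Otherwise, (3.2) yields $\psi(a_j)\le Ch^{\gamma/2}\psi(a_j/h)$ for all $j$. Esseen's inequality ([5]) states that $Q(A,h)\le C\{\sum_j\psi(a_j/h)\}^{-1/2}$, so that $Q(A,h)\le Ch^{\gamma/4}$ in this case.

(ii) By (i), $\sigma(A_n)\to\infty$ along a subsequence would contradict tightness. Along a subsequence where $\sigma(A_n)$ converges, (i) shows that the limit law is degenerate if $\sigma(A_n)\to0$, and atomless otherwise.

(iii) If $\sigma(A_n)$ diverges, or if it is bounded and the medians diverge, then $|A_n|\to\infty$ in probability. This is incompatible with $s(A_n)=1$, so tightness follows from (i). Any limit $X$ satisfies $\mathrm E[|X|/(1+|X|)]=1/2$. It is thus not degenerate at zero, and (ii) applies. □

**Lemma 3.2.** *Any space of forms with finite dimension at least $2k$ contains a form $G=\sum_jg_j\varepsilon_j$ with median zero, $\sigma(G)=1$ and $\psi(\|g\|_\infty/3)\le\psi(1)/k$.*

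*Proof.* We use a standard fact about spaces of null sequences. If such a space has finite dimension at least $k$, then an extreme point of its unit ball for $\|\cdot\|_\infty$ has at least $k$ coordinates of modulus one. Indeed, one could otherwise add and subtract a small nonzero element that vanishes on those coordinates.

Pick such a coefficient sequence $g^{(1)}$, and a set $I$ of $k$ coordinates where it has modulus one. Pick another such sequence $g^{(2)}$ in the subspace that vanishes on $I$. For $(x,y)\neq0$, the sequence $g=xg^{(1)}+yg^{(2)}$ has at least $k$ coordinates of modulus at least $(|x|+|y|)/3\ge\|g\|_\infty/3$. To see this, use $I$ if $|y|\le2|x|$, and the peaks of $g^{(2)}$ otherwise.

The probability $P[G>0]$ is continuous in $(x,y)$ on the unit circle, and its values at antipodal points sum to one. It therefore equals $1/2$ somewhere. Normalizing the corresponding form so that $\sigma(G)=1$ gives $k\psi(\|g\|_\infty/3)\le\psi(1)$. □

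*Proof of Theorem 3.1(i).* Suppose that $D_{p_n}(P_n)\to0$ for some $P_n\in\mathcal L(f)$. Lemma 2.1(ii) forces $p_n\to\infty$. We pass to subsequences without further mention.

*Step 1: choice of a fit.* For the $n$th process, let $\mathcal V_n$ be the span of $Z_{-1},\dots,Z_{-p_n}$. The scale $s$ is continuous and coercive on the affine space $Z_0+\mathcal V_n$, which does not contain zero. Let $A_n=\sum_ja_{nj}\varepsilon_j$ minimize it there, and rescale the process so that $s(A_n)=1$. Thus

$$s(A)\ge1\quad\text{for all }A\in Z_0+\mathcal V_n.\tag{3.3}$$

By Lemma 3.1(iii), there is a constant $C_1$ such that $\sum_j\psi(a_j)\le C_1$ for every form with $s(A)=1$. Lemma 3.2 provides $G_n=\sum_jg_{nj}\varepsilon_j\in\mathcal V_n$ with median zero, $\sigma(G_n)=1$ and $\|g_n\|_\infty\to0$.

Put $A_n^*:=A_n+\tau G_n$. We fix $\tau>1$ so large that, for all large $n$,

$$P[A_n^*>1]\ge\tfrac14,\qquad P[A_n^*<-1]\ge\tfrac14,\qquad\tfrac12\sum_j\psi(\tau g_{nj})\ge C_1+2\psi(1).\tag{3.4}$$

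The first two inequalities can be achieved because $A_n$ is tight and Lemma 3.1(i) applies to $G_n$. The third can be achieved because (3.2) gives $\sum_j\psi(\tau g_{nj})\ge\tau^\gamma\psi(1)/C$ as soon as $\tau\|g_n\|_\infty\le1$.

Since $A_n^*$ is the residual of an AR($p_n$) fit, there are $B_n=\sum_jb_{nj}\varepsilon_j\in\mathcal V_n$ with $s(B_n)=1$ and $P[A_n^*B_n\le0]\to0$. By tightness, $(A_n^*,B_n)$ converges in distribution to some $(A^*,B)$, whose support $S$ lies in $\{x_1x_2\ge0\}$. Lemma 3.1 and (3.4) show that neither $A^*$ nor $B$ has an atom at zero. Hence the open positive quadrant and the open negative quadrant each have probability at least $1/4$.

*Step 2: there is $v\ne0$ such that $S+rv\subset S$ for all $r\ge0$.* Choose $\delta_n\to0$ with $\psi(\tau\|g_n\|_\infty)/\psi(\delta_n)\to0$, and let

$$J_n:=\{j:\max(|a_{nj}|,|b_{nj}|)>\delta_n\}.$$

Then $|J_n|\le2C_1/\psi(\delta_n)$, so that $\sum_{j\in J_n}\psi(\tau g_{nj})\to0$. For large $n$, (3.4) gives

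$$\sum_{j\notin J_n}\psi(a_{nj}+\tau g_{nj})\ge\frac12\sum_{j\notin J_n}\psi(\tau g_{nj})-C_1\ge\psi(1).\tag{3.5}$$

Split $(A_n^*,B_n)$ into the independent sums over $j\notin J_n$ and over $j\in J_n$. Deleting terms does not increase $\sigma$, so both sums converge in distribution after opposite shifts. The law of $(A^*,B)$ is therefore a convolution $\mu_1*\mu_2$, where $\mu_1$ is the limit of the first sum.

The terms of the first sum are uniformly asymptotically negligible, so $\mu_1$ is infinitely divisible ([16], Theorem 9.3). By (3.5) and Lemma 3.1(ii), it has no atoms. Hence it has a nonzero Gaussian component or an infinite Lévy measure $\nu$.

Recall that the support of a convolution is the closure of the sum of the supports. In the Gaussian case, $S$ is thus invariant under translation along a line. In the other case, splitting off a compound Poisson factor shows that $S+w\subset S$ for each nonzero $w\in\operatorname{supp}\nu$. Take such points $w_k\to0$ with $w_k/\|w_k\|\to v$. Since $S$ is closed, the claim follows.

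*Step 3: conclusion.* Replacing $(A^*,B)$ with its negative if needed, we may assume that $v$ has a positive coordinate. Let $x\in S$ lie in the open negative quadrant. The ray $\{x+rv:r\geq 0\}$ leaves this quadrant but stays in $\{x_1x_2\ge0\}$, so it passes through the origin. Thus $v_1,v_2>0$, and every such $x$ is a multiple of $v$.

With $\lambda=v_1/v_2$, we obtain $P[A^*-\lambda B=0]\ge1/4$. By Lemma 3.1(ii), the forms $A_n^*-\lambda B_n$ then converge to zero in probability. This contradicts (3.3). □

*Proof of Theorem 3.1(ii).* Fix $p$. There are $x_n\to\infty$ such that $T_n:=P[|\varepsilon|>x_n]>0$ and $\mathrm E[\varepsilon^2\mathbb I[|\varepsilon|\le x_n]]=o(x_n^2T_n)$.

Let $(y_j)$ be a nonzero $L$-periodic sequence with $y_1+\dots+y_L=0$, and put $Y_j:=(y_j,\dots,y_{j-p})'$. We claim that the uniform distribution on $Y_1,\dots,Y_L$ is a weak limit of windows of finite-order moving averages, each multiplied by a nonzero random scalar.

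Fix $\lambda,K,\Lambda>1$, and let $N:=\lceil\lambda/(LT_n)\rceil$ and $M:=NL$, so that $MT_n\to\lambda$. Use the filter

$$c_j:=w_jy_j\,\mathbb I[1\le j\le M],\qquad w_j:=\exp(\Lambda\lceil j/L\rceil/N).$$

With $\eta_j:=\varepsilon_{-j}$ and $v_j:=(c_j,\dots,c_{j-p})'$, the window is $W=\sum_{j=1}^{M+p}\eta_jv_j$. The $v_j$'s are bounded uniformly in $n$ and sum to zero. Moreover, $v_j=w_j\{Y_j+O(1/N)\}$ for $p<j\le M$.

Call $j$ *large* if $|\eta_j|>x_n$. The contribution to $W$ of the indices that are not large has mean zero and second moment $o(Mx_n^2T_n)$. It is therefore $o_P(x_n)$. Consider the event $E$ on which:

- the number of large indices in $[1,M+p]$ is between $1$ and $K$, and they all lie in $(p,M]$;
- for distinct large indices $j,k$ in this range, $w_j|\eta_j|/(w_k|\eta_k|)\notin[K^{-2},K^2]$.

For given $j$ and given values of $|\eta_j|$ and $|\eta_k|$, at most $L(4N\log K/\Lambda+1)$ indices $k$ violate the second condition. A union bound thus gives

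$$P[E^c]\le e^{-\lambda}+\frac\lambda K+\frac{4\lambda^2\log K}\Lambda+o(1).$$

Let $j^*$ maximize $w_j|\eta_j|$ among the large indices in $[1,M]$, when there are any. Rotating the $\eta_j$'s cyclically within each of the $N$ blocks of length $L$ preserves both their joint law and the weights. Hence $j^*$ is uniform modulo $L$, given that it exists. On $E$,

$$\frac{W}{w_{j^*}\eta_{j^*}}=Y_{j^*}+O(1/K)+o_P(1),$$

where the constant in $O(1/K)$ depends only on $p$ and $(y_j)$. Choosing $\lambda$, $K$, $\Lambda$ and $n$ large, in this order, proves the claim.

Now take a typical trajectory $(z_j)$ of the process in Theorem 2.1, and let $(y_j)$ repeat the pattern $z_1,\dots,z_m,-z_1,\dots,-z_m$. The window of that process has a symmetric distribution. By the ergodic theorem, the uniform distribution on $Y_1,\dots,Y_{2m}$ converges to it as $m\to\infty$. A diagonal argument, Lemma 2.1(i) and Theorem 2.1 then provide finite-order moving averages whose maximal depths converge to $1/(p+1)$. □

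## 4. The symmetric stable case

We now identify the constant in Theorem 3.1(i) for symmetric $\alpha$-stable (S$\alpha$S) innovations with $1\le\alpha\le2$. Let $X_0,X_1,\dots$ be i.i.d. with characteristic function $e^{-|t|^\alpha}$ and density $f_\alpha$. Put $R:=X_2/X_1$ and

$$\delta_\alpha:=\frac12-\sup_{0<s<1}P[s<R<s^{\alpha-1}].$$

Since $R$, $-R$ and $1/R$ have the same distribution, $\delta_1=1/4$ and $\delta_2=1/2$.

The scale $\|A\|$ of an S$\alpha$S variable is defined by $\mathrm E[e^{itA}]=e^{-\|A\|^\alpha|t|^\alpha}$. It is a norm on any space of jointly S$\alpha$S variables ([15]). A *minimum dispersion parameter* is a minimizer of $\phi\mapsto\|Z_t-\phi'\mathcal Z_{t-1}\|$.

**Theorem 4.1.** *Let $1\le\alpha\le2$.*

*(i) For every stationary S$\alpha$S process and every $p\ge1$, any minimum dispersion parameter $\phi^*$ satisfies $ARD_p(\phi^*,P)\ge\delta_\alpha$.*

*(ii) This constant cannot be improved by any choice of the parameter, even for moving averages of finite order. In particular,*

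$$\inf_{p\ge1}\Delta_p(f_\alpha)=\lim_{p\to\infty}\Delta_p(f_\alpha)=\delta_\alpha.$$

For $\alpha>1$, $\mathrm E[|A|]$ is proportional to $\|A\|$, so $\phi^*$ is the population LAD parameter. Over all orders and all S$\alpha$S processes, the LAD fit thus has the same worst-case depth as the deepest fit.

Two lemmas are needed. We write $x^{\langle\beta\rangle}:=\operatorname{Sign}(x)|x|^\beta$. The first lemma is a strict planar version of the convexity theorem of [2], and we prove it directly.

**Lemma 4.1.** *Let $1<\alpha<2$ and let $h$ be the $\alpha$th power of a norm on $\mathbb R^2$. Then*

$$k(\xi):=\int_{\mathbb R}\frac{|1+t\xi|^{\alpha-2}}{h(1,t)}\,dt$$

*is continuous, and $k(\xi_2)>\min(k(\xi_1),k(\xi_3))$ whenever $\xi_1<\xi_2<\xi_3$.*

*Proof.* Put $\beta:=\alpha-1$, $K:=\{h\le1\}$ and $I(w):=\int_K|w'x|^{\beta-1}dx$. The function $I$ is continuous away from the origin, and the substitution $x=x_1(1,t)'$ gives $k(\xi)=(\alpha/2)I(1,\xi)$. It suffices to show that $k$ has no local minimum, strict or not.

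Fix $w=(1,\xi)'$. Choose $z\in\partial K$ with $w'z=0$, and $v$ with $v'z=1=\max_{x\in K}|v'x|$. In the coordinates $(y_1,y_2)=(w'x,v'x)$, each nonempty section of $K$ at fixed $y_2$ is an interval containing $y_1=0$. For $r,d>0$,

$$\int_0^r\{|y+d|^{\beta-1}+|y-d|^{\beta-1}-2y^{\beta-1}\}\,dy=\frac{(r+d)^\beta+(r-d)^{\langle\beta\rangle}-2r^\beta}{\beta}<0.$$

The inequality follows from strict concavity if $r\ge d$, and from $(r+d)^\beta-(d-r)^\beta\le(2r)^\beta$ if $r<d$. Apply it, with $d=|\eta y_2|$, to both halves of each section. This yields

$$I(w+\eta v)+I(w-\eta v)<2I(w)\qquad(\eta\ne0).$$

If $\xi$ were a local minimum of $k$, homogeneity would give $I(w\pm\eta v)\ge(1\pm\eta v_1)^{\beta-1}I(w)$ for small $\eta$. By convexity of $x\mapsto x^{\beta-1}$, these two lower bounds sum to at least $2I(w)$, a contradiction. □

**Lemma 4.2.** *Let $A,B$ be nonzero and jointly S$\alpha$S, with $1\le\alpha\le2$. If $\|A+tB\|\ge\|A\|$ for all $t\in\mathbb R$, then $P[AB<0]\ge\delta_\alpha$.*

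*Proof.* For $\alpha=2$, the variables are independent and the result is clear. Let $\alpha<2$. Since $A$ and $B$ are not proportional, $h(x):=\|x_1A+x_2B\|^\alpha$ is the $\alpha$th power of a norm.

We use $\operatorname{Sign}(x)=(2/\pi)\int_0^\infty\sin(rx)\,dr/r$, whose partial integrals are uniformly bounded, together with

$$2\mathrm E[\sin(rA)\sin(rtB)]=e^{-r^\alpha h(1,-t)}-e^{-r^\alpha h(1,t)}.$$

Frullani's integral then gives

$$1-2P[AB<0]=\frac{2}{\alpha\pi^2}\,J,\qquad J:=\int_0^\infty\log\frac{h(1,t)}{h(1,-t)}\,\frac{dt}t.\tag{4.1}$$

The logarithm is $O(\min(t,1/t))$, which justifies the interchange of integrals.

*The case $\alpha=1$.* Normalize so that $\|A\|=\|B\|=1$. For $t>0$, the hypothesis and the triangle inequality give $h(1,t)\le1+t$ and $h(1,-t)\ge\max(1,t-1)$. Both bounds are attained, for all $t>0$, by the pair $(X_1,(X_1+X_2)/2)$. Hence $P[AB<0]\ge P[R<-1]=1/4$.

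*The case $1<\alpha<2$.* Write $h(x)=\int|w'x|^\alpha\mu(dw)$, where the spectral measure $\mu$ is a finite measure on $\{|w_1|^\alpha+|w_2|^\alpha=1\}$, with $w$ and $-w$ identified. The hypothesis is equivalent to

$$\int\ell\,d\mu=0,\qquad\ell(w):=w_1^{\langle\alpha-1\rangle}w_2.$$

Rescaling $A$ and $B$ affects neither this constraint nor $J$. The admissible measures with $h(1,0)=h(0,1)=1$ form a weakly compact set. On this set, $J$ is continuous by (4.1), since $AB$ has no atom at zero. We may therefore assume that $\mu$ maximizes $J$ among all admissible measures.

If $\mu$ is carried by the axes, then $J=0$ and we are done. Otherwise, $\mu$ charges both $\{\ell>0\}$ and $\{\ell<0\}$. We will show that it has exactly two atoms and no other mass. Define

$$g(w):=\int_0^\infty\Big\{\frac{|w_1+tw_2|^\alpha}{h(1,t)}-\frac{|w_1-tw_2|^\alpha}{h(1,-t)}\Big\}\frac{dt}t.$$

As a function of $x$ on the projective line, $|w'x|^\alpha/h(x)$ is Lipschitz, and its gradient in $w$ is Hölder of order $\alpha-1$. Both properties hold locally uniformly in $w$. Hence $g$ is $C^1$ and may be differentiated under the integral. For the same reason, the right derivative of $J(\mu+\eta\nu)$ at $\eta=0$ is $\int g\,d\nu$ for any finite measure $\nu$.

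Maximality gives $\int g\,d\nu\le0$ whenever $\int\ell\,d\nu=0$. Taking two-point measures $\nu$, we get $g(w)/\ell(w)\le g(\tilde w)/\ell(\tilde w)$ whenever $\ell(w)>0>\ell(\tilde w)$. So there is $\lambda\in\mathbb R$ with $g\le\lambda\ell$ everywhere. Since $\int g\,d\mu=0=\int\ell\,d\mu$, the measure $\mu$ is carried by $\{g=\lambda\ell\}$.

Thus $e(\xi):=g(1,\xi)-\lambda\xi$ is nonpositive, and it vanishes at some $\xi_-<0$ and some $\xi_+>0$. With the integral taken symmetrically at infinity,

$$e'(\xi)=\alpha\int_{\mathbb R}\frac{(1+t\xi)^{\langle\alpha-1\rangle}}{h(1,t)}\,dt-\lambda.$$

In particular, $e'(0)=\alpha k(0)-\lambda$, with $k$ as in Lemma 4.1. For $\xi\ne0$, put

$$\Psi(\xi):=\frac{e'(\xi)}{\xi^{\langle\alpha-1\rangle}}=\alpha\int_{\mathbb R}\frac{(t+1/\xi)^{\langle\alpha-1\rangle}}{h(1,t)}\,dt-\frac{\lambda}{\xi^{\langle\alpha-1\rangle}}.$$

Applying Tonelli's theorem to the increments of this integral gives

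$$\Psi'(\xi)=(\alpha-1)|\xi|^{-\alpha}\{\lambda-\alpha k(\xi)\}.\tag{4.2}$$

At any zero $\xi\neq0$ of $e$, we have $\Psi(\xi)=0$ and $e''(\xi)=\xi^{\langle\alpha-1\rangle}\Psi'(\xi)\le0$. Hence $\alpha k\ge\lambda$ at positive zeros and $\alpha k\le\lambda$ at negative zeros. In particular, $\lambda>0$. We now exclude any further point of $\{g=\lambda\ell\}$.

- Between two positive zeros of $e$, Lemma 4.1 would give $\alpha k>\lambda$. By (4.2), $\Psi$ could not vanish at both.
- If $\xi$ is a negative zero, then $k(\xi)\le k(\xi_+)$, so Lemma 4.1 gives $\alpha k<\lambda$ on $(-\infty,\xi)$. By (4.2), $\Psi$ has no zero to the left of $\xi$. The negative zero is therefore unique.
- If $e(0)=0$, then $e'(0)=0$, that is, $\alpha k(0)=\lambda$. Then $\alpha k>\lambda$ on $(0,\xi_+)$, so that $\Psi>0$ and $e'>0$ there. This contradicts $e(0)=e(\xi_+)$.
- If $g(0,1)=0$, then $g(r,1)-\lambda\ell(r,1)=\lambda|r|^{\alpha-1}+O(|r|)$ is positive for small $r<0$. This contradicts $g\le\lambda\ell$.

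So $\mu$ is carried by the directions $(1,\xi_+)$ and $(1,\xi_-)$. In view of the constraint, $(A,B)$ is then distributed, up to positive rescaling of each coordinate, as $(X_1+sX_2,\ X_1-s^{1-\alpha}X_2)$ for some $s>0$. For this pair,

$$P[AB<0]=P[R<-1/s]+P[R>s^{\alpha-1}]=\frac12+P[0<R<s]-P[0<R<s^{\alpha-1}].\tag{4.3}$$

This is at least $1/2$ for $s\ge1$, and its infimum over $0<s<1$ is $\delta_\alpha$. □

*Proof of Theorem 4.1.* (i) Put $A:=Z_t-\phi^{*\prime}\mathcal Z_{t-1}$ and $B:=-u'\mathcal Z_{t-1}$. If either variable vanishes almost surely, then $P[AB\le0]=1$. Otherwise, Lemma 4.2 gives $P[AB\le0]\ge\delta_\alpha$.

(ii) By (i), $\Delta_p(f_\alpha)\ge\delta_\alpha$. Regular windows have maximal depth at most $1/2$, so we may assume that $\alpha<2$. Put $n:=p+1$, $X:=(X_0,\dots,X_p)'$ and $V^0:=\{b:\sum_jb_j=0\}$.

We first show that $\Delta_p(f_\alpha)\le D(X,V^0)$. For $\tau\ne0$, consider the filter

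$$c_j:=\Big(\mathbb I[j\equiv0\bmod n]-\frac{1-\tau}n\Big)\mathbb I[0\le j<Nn].$$

Group the innovations by residue class modulo $n$. As $N\to\infty$, the window divided by $N^{1/\alpha}$ converges in distribution to $M_\tau X$, where $M_\tau:=I_n-(1-\tau)n^{-1}\mathbf 1\mathbf 1'$ is symmetric and invertible. By Lemma 2.1(i), the maximal depth converges to $D(M_\tau X,V_*)=D(X,M_\tau V_*)$. Since $M_\tau V_*\to V^0$ as $\tau\to0$, a second application of that lemma gives the inequality, using only finite filters.

It remains to prove that $\limsup_nD(X,V^0)\le\delta_\alpha$. Take any sequence of vectors $a=a_n\in\mathbb R^n$ with $\sum_j|a_j|^\alpha=1$. We will bound $q_X(a,-b)=P[(a'X)(b'X)\le0]$ for suitable nonzero $b\in V^0$.

Let $\alpha=1$. Choose $i$ with $|a_i|\le1/n$, and obtain $b$ by subtracting $\sum_ja_j$ from the $i$th coordinate of $a$. Any subsequential limit of $(a'X,b'X)$ is distributed as $(X_1,X_1-mX_2)$ for some $|m|\le1$. Hence $\limsup_n q_X(a,-b)\le P[R\ge1]=1/4$.

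Let $1<\alpha<2$. Fix $s\in(0,1)$, and put $\kappa:=s^{-\alpha}$ and $\vartheta:=1/(1+\kappa)$. Call $j$ *small* if $|a_j|^\alpha\le n^{-1/2}$. There are at most $\sqrt n$ other indices, so by Hölder's inequality the sum of their $|a_j|$'s is $o(n^{1-1/\alpha})$.

Form a random set $E$ by selecting each small index independently with probability $\vartheta$. Put $\tilde b_j:=-\kappa a_j$ for $j\in E$, and $\tilde b_j:=a_j$ otherwise. The sum of the $\tilde b_j$'s over the small indices has mean zero and variance at most $\kappa$. The variable $m:=\sum_{j\in E}|a_j|^\alpha$ has mean at most $\vartheta$ and variance at most $n^{-1/2}$. By Chebyshev's inequality, we can fix $E$ such that

$$m\le\vartheta+o(1),\qquad\sum_j\tilde b_j=o(n^{1-1/\alpha}).$$

Subtracting from $\tilde b$ the mean of its coordinates gives $b\in V^0$ with $\sum_j|b_j-\tilde b_j|^\alpha\to0$. Any subsequential limit of $(a'X,b'X)$ is therefore distributed as a positive multiple of

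$$(X_1+\rho X_2,\ X_1-\kappa\rho X_2),\qquad0\le\rho\le\{\vartheta/(1-\vartheta)\}^{1/\alpha}=s.$$

Consequently,

$$\limsup_nq_X(a,-b)\le P[R<-1/s]+P[R>s^{\alpha-1}].$$

By (4.3), the infimum of the right-hand side over $s\in(0,1)$ is $\delta_\alpha$. Since the sequence $(a_n)$ was arbitrary, this completes the proof. □

## 5. Final comments

The results above give a benchmark for the maximal depth as a measure of fit. For instance, the sample maximal depth of a linear process with Cauchy innovations converges, at every fixed order, to a value of at least $1/4$. A smaller limit therefore rules out all such processes at once, whether causal or not.

Three questions remain open. First, Theorem 3.1(i) is proved by compactness and gives no explicit constant. In particular, it shows that $\inf_p\Delta_p(f_\alpha)$ is positive for $\alpha<1$, but we do not know its value, since the scale is then no longer a norm. Second, Theorem 4.1 identifies the limit of $\Delta_p(f_\alpha)$ but not its value at each order. Third, it would be interesting to know whether the Gaussian densities are the only $f\in\mathcal F$ for which $\Delta_p(f)=1/2$ for all $p$.
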